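# Biclique Kernels via a Factorization: Tensor Semi-definiteness, Feature Maps, and Heat Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the characterization of biclique kernels by Saito (2022). A biclique kernel measures multi-way similarity by summing a base function over all pairs drawn from two tuples. The characterization says that the base function has a feature map exactly when the resulting Gram tensors are half-symmetric and semi-definite. The existing proof rebuilds the reproducing kernel construction at tensor level. We observe instead that the form of a Gram tensor is the quadratic form of the ordinary Gram matrix times an even power of a linear form. The theorem follows for every even order and every data domain. Summing out indices in the same way also determines the large-sample limit of the associated discrete Laplacian.

## 1 Introduction

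Kernels are a standard way to turn real-valued data into a weighted graph. Their basic property is that a function of two points is an inner product of features exactly when its Gram matrices are symmetric and semi-definite (Aronszajn 1950).

To turn data into a uniform hypergraph, Saito (2022) introduced the *biclique kernel*. The main theorem on this kernel, Thm. 1 of that work, extends the property above from Gram matrices to Gram tensors of even order $m$. Its proof works with functions of $m/2$ variables whose coefficients are products of $m/2$ numbers. It then treats in turn an inner product, a reproducing property, separability, completeness, and strictness.

This paper shows that no construction at tensor level is needed. The Gram tensor $\mathcal K$ and the Gram matrix $K$ satisfy

$$\mathcal K\times_1 v\cdots\times_m v=(m/2)^2\,(\mathbf 1^\top v)^{m-2}\;v^\top Kv .$$

The two forms therefore have the same sign outside one hyperplane, and continuity handles the hyperplane. We also prove the remaining matrix case in full. The only outside fact used in the proof is that an inner product space has a completion.

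We contribute the following: i) an elementary proof of the main theorem at full strength (Thm. 1); ii) as an independent supplement, an analysis of Saito's second theorem, on convergence of the Laplacian. We show that its hypothesis, read literally, admits only the zero function (Prop. 1), and we prove a limit theorem without that hypothesis (Thm. 2).

*Proofs are deferred to the appendices. Appendix A is the entire proof of Thm. 1.*

## 2 Related Work

This section credits the work on which we draw. The closest is Saito (2022), which contains the statement of Thm. 1 and the only earlier proof known to us. Assuming a feature map, that proof writes the tensor form as a squared norm. Lemma 1 of the same work contracts the Gram tensor against all-ones vectors. Our factorization is a computation of the same kind, made with an arbitrary vector and without a feature map, which lets it prove the converse as well. We use no result of that work.

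The case $m=2$ is the Moore–Aronszajn theorem (Aronszajn 1950; see also Shawe-Taylor and Cristianini 2004). The quotient construction in Appendix A.2 is its classical proof and is not ours. Kernels on sets formed by summing a base kernel go back at least to Haussler (1999) and Gärtner et al. (2002).

For graphs, pointwise convergence to the Laplace operator was proved by Belkin and Niyogi (2005) and by Hein, Audibert, and von Luxburg (2007). The expansion of Gaussian integrals used for Thm. 2 is also known (Smolyanov, von Weizsäcker, and Wittich 2000; Coifman and Lafon 2006). We include its derivation for completeness.

## 3 Tensors and Biclique Kernels

This section fixes notation. Let $m=2r$ with $r\ge1$, and let $\mathcal A$ be a real tensor of order $m$ whose indices range over $\{1,\dots,n\}$. We call $\mathcal A$ *half-symmetric* if its entries are unchanged by permutations within the first $r$ indices, by permutations within the last $r$ indices, and by exchanging the two halves. We call it *semi-definite* if, for all $v\in\mathbb R^n$,

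$$\mathcal Av^m:=\mathcal A\times_1v\cdots\times_mv=\sum_{i_1,\dots,i_m}\mathcal A_{i_1\dots i_m}v_{i_1}\cdots v_{i_m}\ge0 .$$

For a matrix this means $v^\top Av\ge0$, with no symmetry presumed.

Let $X$ be a nonempty set and let $\kappa:X\times X\to\mathbb R$ be any function. For $\mathbf x,\mathbf z\in X^r$, put

$$\kappa^{(m)}(\mathbf x,\mathbf z):=\sum_{a=1}^r\sum_{b=1}^r\kappa(x_a,z_b).$$

When $\kappa$ is a kernel, $\kappa^{(m)}$ is its *biclique kernel*. A finite list $x_1,\dots,x_n\in X$ has a *Gram matrix* $K$ and a *Gram tensor* $\mathcal K$, given by

$$K_{ij}:=\kappa(x_i,x_j),\qquad \mathcal K_{i_1\dots i_rj_1\dots j_r}:=\sum_{a,b=1}^rK_{i_aj_b}.\tag{1}$$

We say that $\kappa^{(m)}$ is half-symmetric, or semi-definite, if all its Gram tensors are.

## 4 Biclique Kernel and Tensor Semi-definiteness

This section states the main theorem and compares our proof with the existing one.

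### 4.1 Factorization of the Gram Tensor

Everything we need about tensors is in the following lemma.

**Lemma 1.** *Let $K$ be any real $n\times n$ matrix, and define $\mathcal K$ from $K$ by Eq. (1). Then, with $0^0=1$,*

$$\mathcal Kv^m=r^2\,(\mathbf 1^\top v)^{m-2}\;v^\top Kv\qquad(v\in\mathbb R^n).\tag{2}$$

*Moreover, $\mathcal K$ is semi-definite if and only if $K$ is, and $\mathcal K$ is half-symmetric if and only if $K$ is symmetric.*

The lemma removes $m$ from the problem, and the characterization follows.

**Theorem 1** (Saito 2022, Thm. 1)**.** *Let $m\ge2$ be even and let $\kappa:X\times X\to\mathbb R$ be any function. The following are equivalent.*

1. *There are a real Hilbert space $\mathcal H$ and a map $\psi:X\to\mathcal H$ with $\kappa(x,z)=\langle\psi(x),\psi(z)\rangle$ for all $x,z\in X$.*
2. *The function $\kappa^{(m)}$ is half-symmetric and semi-definite.*

The original statement takes $X\subseteq\mathbb R^d$. Here $X$ is arbitrary, and $\kappa$ need not be continuous.

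### 4.2 Revisiting the Existing Proof

To pass from 2 to 1, Saito (2022) puts an inner product on the set of functions

$$\sum_{i_1,\dots,i_r}\alpha_{i_1}\cdots\alpha_{i_r}\,\kappa^{(m)}\bigl((x_{i_1},\dots,x_{i_r}),\,\cdot\,\bigr).$$

This set need not be a vector space. For $m=4$ and $\kappa\equiv1$, it consists of the nonnegative constants $4(\sum_i\alpha_i)^2$. One can pass to its linear span, but positivity on the span then needs a further argument, since the hypothesis concerns only product coefficients. Eq. (2) avoids both this issue and the function space itself.

The by-products of that construction are easy to recover. First, $\mathbf x\mapsto\sum_a\psi(x_a)$ is a feature map for $\kappa^{(m)}$. Second, suppose that $X\subseteq\mathbb R^d$ and $\kappa$ is continuous. Then $\psi$ is continuous, because

$$\|\psi(x)-\psi(z)\|^2=\kappa(x,x)-2\kappa(x,z)+\kappa(z,z).$$

Hence the closed span of $\psi(X)$ is separable.

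Eq. (2) also shows why the theorem must assume that $\kappa^{(m)}$ is a sum over pairs. For $m\ge4$, the diagonal tensor with form $v_1^m+v_2^m$ is half-symmetric and semi-definite. Its form is nonzero at $(1,-1)$, so it is not of the form in Eq. (1).

## 5 Heat Kernels and the Discrete Laplacian

This section turns to the second theorem of Saito (2022). Thm. 1 does not depend on it.

Let $\mathcal M\subset\mathbb R^N$ be a smooth compact submanifold without boundary, of dimension $d\ge1$ and volume $V$. Write $\Delta$ for the nonnegative Laplace operator on $\mathcal M$ or on $\mathcal M^r$. Let $H_t$ be the biclique kernel of

$$G_t(x,y):=(4\pi t)^{-d/2}e^{-\|x-y\|^2/4t}.$$

Take $g\in C^\infty(\mathcal M)$ and put $f(\mathbf x):=\sum_{a=1}^rg(x_a)$. For independent uniform samples $Y_1,\dots,Y_n\in\mathcal M$, Saito's discrete Laplacian is

$$L_{t,n}f(\mathbf x):=\sum_{\mathbf y}H_t(\mathbf x,\mathbf y)\Bigl(\frac{f(\mathbf x)}r-f(\mathbf y)\Bigr),\tag{3}$$

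where $\mathbf y$ runs over the $n^r$ tuples $(Y_{i_1},\dots,Y_{i_r})$.

Saito's Thm. 2 assumes that $H_t$ solves the heat equation, in the sense that

$$U(t,\mathbf x):=\int_{\mathcal M^r}H_t(\mathbf x,\mathbf y)f(\mathbf y)\,d\mathbf y\quad\text{satisfies}\quad(\partial_t+\Delta)U=0,\quad U(0^+,\cdot)=f.\tag{4}$$

Its conclusion is that $C(nt_n)^{-1}L_{t_n,n}f(\mathbf x)\to\Delta f(\mathbf x)$ in probability for some constant $C$, where $t_n=n^{-1/(2+\alpha)}$ and $\alpha>0$.

**Proposition 1.** *Eq. (4) holds only if $f=0$.*

Read literally, that theorem is therefore true because both sides vanish. To obtain a statement with content, we drop Eq. (4) and keep the mean-zero constraint from Saito's energy minimization problem.

**Theorem 2.** *The limit $c(x):=\lim_{t\to0}t^{-1}\bigl(\int_{\mathcal M}G_t(x,y)\,dy-1\bigr)$ exists, and equals $k(x)^2/4$ on a plane curve of curvature $k$. If $\int_{\mathcal M}g=0$, $t_n\to0$, and $nt_n^{2+d/2}\to\infty$, then for every $\mathbf x\in\mathcal M^r$,*

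$$\frac{V}{r\,n^rt_n}L_{t_n,n}f(\mathbf x)\longrightarrow\Delta f(\mathbf x)+\sum_{a=1}^rc(x_a)\Bigl(\frac{f(\mathbf x)}r-g(x_a)\Bigr)\quad\text{in probability.}$$

The last sum vanishes if $m=2$ or if $c$ is constant, as on a round sphere. In these cases the limit is $\Delta f$. We do not claim that the condition on $t_n$ is optimal.

Two examples with $m=4$ show that the original conclusion fails without Eq. (4).

- **The scaling must change.** On the unit circle, take $g=\cos\theta$, both points at $\theta=0$, and $t_n=n^{-1/3}$. The limit in Thm. 2 is $2$, so $(nt_n)^{-1}L_{t_n,n}f(\mathbf x)$ diverges.
- **The extra term is needed.** On an ellipse, take $x_1,x_2$ with different curvatures. Choose $g$ of mean zero, equal to $0$ near $x_1$ and to $2$ near $x_2$. Then $\Delta f(\mathbf x)=0$, whereas the limit is $c(x_1)-c(x_2)\ne0$.

## 6 Conclusion

We have proved the characterization of biclique kernels from one factorization and the classical construction of a feature map. We have also identified the limit of the associated Laplacian, which in general contains a curvature term. Our method relies on each summand of $\kappa^{(m)}$ involving only two points. It does not address multi-way similarities with higher-order summands.

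## Appendix A. Proof of Lemma 1 and Theorem 1

### A.1 Proof of Lemma 1

Each of the $r^2$ terms $K_{i_aj_b}$ in Eq. (1) depends on only two indices. In $\mathcal Kv^m$, summing over these two gives $v^\top Kv$, and summing over each of the other $m-2$ gives a factor $\mathbf 1^\top v$. This proves Eq. (2).

Since $m-2$ is even, Eq. (2) shows that $\mathcal K$ is semi-definite if $K$ is. Conversely, if $\mathcal K$ is semi-definite, then $v^\top Kv\ge0$ whenever $\mathbf 1^\top v\ne0$. Such vectors are dense in $\mathbb R^n$, so $K$ is semi-definite by continuity.

Permuting indices within a half only reorders the sum in Eq. (1). If $K$ is symmetric, exchanging the halves also preserves the sum. Conversely, half-symmetry gives

$$r^2K_{ij}=\mathcal K_{i\dots i\,j\dots j}=\mathcal K_{j\dots j\,i\dots i}=r^2K_{ji}.\qquad\square$$

### A.2 Proof of Theorem 1

By Lemma 1, statement 2 says that every Gram matrix of $\kappa$ is symmetric and semi-definite.

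Assume 1. Then every Gram matrix is symmetric, and $v^\top Kv=\|\sum_iv_i\psi(x_i)\|^2\ge0$. This gives 2.

Assume 2. Let $E$ be the real vector space with basis $\{e_x\}_{x\in X}$, and let $B$ be the bilinear form with $B(e_x,e_z)=\kappa(x,z)$. By assumption, $B$ is symmetric and $B(u,u)\ge0$ for all $u\in E$. It descends to the quotient of $E$ by the subspace $E_0:=\{u:B(u,\cdot)=0\}$.

If $B(u,u)=0$, then for all $w\in E$ and $\lambda\in\mathbb R$,

$$0\le B(\lambda u+w,\lambda u+w)=2\lambda B(u,w)+B(w,w).$$

This forces $B(u,w)=0$, so $u\in E_0$. Hence $B$ is an inner product on $E/E_0$. Let $\mathcal H$ be the completion and put $\psi(x):=e_x+E_0$. Then $\langle\psi(x),\psi(z)\rangle=\kappa(x,z)$, which gives 1. $\square$

## Appendix B. Proof of Proposition 1

We use a standard consequence of the eigenfunction expansion (Rosenberg 1997). On a compact manifold without boundary, a solution of the heat equation satisfies $U(t,\mathbf x)=u_\infty(\mathbf x)+O(e^{-\lambda t})$ as $t\to\infty$, for some function $u_\infty$ and some $\lambda>0$.

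Fix $\mathbf x$. The integral in Eq. (4) equals $t^{-d/2}\Phi(1/t)$, where

$$\Phi(s):=(4\pi)^{-d/2}\sum_{a,b}\int_{\mathcal M^r}e^{-s\|x_a-y_b\|^2/4}f(\mathbf y)\,d\mathbf y$$

is entire by compactness. If $\Phi\not\equiv0$, its first nonzero Taylor coefficient gives $U(t,\mathbf x)\sim\beta t^{-d/2-j}$ as $t\to\infty$, with $\beta\ne0$ and $j\ge0$. Then $u_\infty(\mathbf x)=0$ and the decay is only polynomial, a contradiction. So $U$ vanishes for all $t>0$, and $f=0$. $\square$

## Appendix C. Proof of Theorem 2

### C.1 Expansion for One Variable

We first show that there is a function $c$ such that, for $\phi\in C^\infty(\mathcal M)$ and $x\in\mathcal M$,

$$\int_{\mathcal M}G_t(x,y)\phi(y)\,dy=\phi(x)+t\bigl(c(x)\phi(x)-\Delta\phi(x)\bigr)+O(t^{3/2}).\tag{5}$$

After a rigid motion, $x=0$ and a neighborhood of $x$ is a graph $\{(u,h(u)):|u|<\rho\}$. Here $h(u)=Q(u)+O(|u|^3)$ with $Q$ homogeneous quadratic. The rest of $\mathcal M$ is at positive distance from $x$, so its contribution is exponentially small in $1/t$.

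In these coordinates the metric is $I+Dh^\top Dh=I+O(|u|^2)$. Hence $\Delta\phi(x)=-\operatorname{trace}\nabla^2\phi(0)$, and the volume density is $J(u)=1+\frac12\|DQ(u)\|_F^2+O(|u|^3)$. With $Z\sim N(0,2I_d)$, the integral over the graph equals

$$\mathbb E\Bigl[\phi(\sqrt tZ)\,J(\sqrt tZ)\,e^{-|h(\sqrt tZ)|^2/4t}\,;\ |Z|<\rho/\sqrt t\Bigr].$$

Put $W:=\frac12\|DQ\|_F^2-\frac14|Q|^2$. By Taylor's theorem and the bound $|e^{-s}-1+s|\le s^2/2$ for $s\ge0$, the integrand is

$$\phi(0)+\sqrt t\,\nabla\phi(0)^\top Z+t\Bigl(\tfrac12Z^\top\nabla^2\phi(0)Z+\phi(0)W(Z)\Bigr),$$

up to an error that, for $t\le1$, is at most $t^{3/2}$ times a fixed polynomial in $|Z|$. Dropping the restriction on $|Z|$ changes the expectation of this expression by an exponentially small amount. Taking expectations gives Eq. (5) with $c(x)=\mathbb EW(Z)$.

The case $\phi=1$ identifies $c$ with the limit in the theorem. For a plane curve, $Q(u)=ku^2/2$. Since $\mathbb EZ^2=2$ and $\mathbb EZ^4=12$, we get $c=k^2-\frac34k^2=k^2/4$.

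### C.2 Contraction of the Laplacian

Write $t=t_n$, and put

$$P\phi(x):=\frac Vn\sum_{i=1}^nG_t(x,Y_i)\phi(Y_i),\qquad\bar g:=\frac1n\sum_{i=1}^ng(Y_i).$$

The mean of $P\phi(x)$ is the left side of Eq. (5). Since $G_t\le(4\pi t)^{-d/2}$ and $\int G_t(x,y)\,dy=O(1)$, its variance is $O(t^{-d/2}/n)=o(t^2)$. Likewise, $\bar g$ has mean zero and variance $O(1/n)=o(t^2)$. Chebyshev's inequality gives

$$P\phi(x)=\bigl(1+tc(x)\bigr)\phi(x)-t\Delta\phi(x)+o_P(t),\qquad\bar g=o_P(t).\tag{6}$$

In Eq. (3), expand $H_t(\mathbf x,\mathbf y)f(\mathbf y)=\sum_{a,b,b'}G_t(x_a,y_b)g(y_{b'})$. For each $a$, there are $r$ terms with $b=b'$ and $r(r-1)$ terms with $b\ne b'$. Summing out the free indices as in Lemma 1 yields

$$\frac V{rn^r}L_{t,n}f(\mathbf x)=\sum_{a=1}^r\Bigl[\Bigl(\frac{f(\mathbf x)}r-(r-1)\bar g\Bigr)P1(x_a)-Pg(x_a)\Bigr].$$

By Eq. (6), the right side equals

$$\sum_{a=1}^r\bigl(1+tc(x_a)\bigr)\Bigl(\frac{f(\mathbf x)}r-g(x_a)\Bigr)+t\sum_{a=1}^r\Delta g(x_a)+o_P(t).$$

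Finally, $\sum_a\bigl(f(\mathbf x)/r-g(x_a)\bigr)=0$ and $\sum_a\Delta g(x_a)=\Delta f(\mathbf x)$. Dividing by $t$ proves the theorem. $\square$
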